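# THE CONVEX ENVELOPE OBEYS A VARIATIONAL PRINCIPLE OF DEGREE $n-1$, AND NONE OF LOWER DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convex envelope of a superlinear $C^{1,1}_{loc}$ function $g$ on $\mathbb R^n$ minimizes, among its compactly supported $C^{1,1}$ perturbations below $g$, the $q$-Dirichlet integral ($q>1$) weighted by the absolute Gauss curvature of the level sets. The integrand has degree $n-1$ in the Hessian. This is optimal: no locally bounded Lagrangian of slower growth is minimized by every such envelope, strictly among convex competitors. Neither is any smooth Lagrangian when $n\ge2$, nor any continuous second order Lagrangian convex in the Hessian when $n\ge3$.

## 1. INTRODUCTION

We find a local variational principle for the convex envelope, and prove matching lower bounds for all such principles. Oberman [9] showed that the convex envelope, $\Gamma g$, of a function $g:\mathbb R^n\to\mathbb R$ is a viscosity solution of

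$$\max\{u-g,\,-\lambda_1[u]\}=0, \tag{Ob}$$

with $\lambda_1[u]$ the least eigenvalue of $D^2u$. For $n=1$ this is the obstacle problem for the Dirichlet integral. In higher dimensions he gave a control interpretation, and considered a natural variational one improbable [9, §3].

The functional which extends the one-dimensional principle is

$$\int |Du|^q\,|K[u]|\,dx,\qquad K[u]=\frac{\operatorname{cof}(D^2u)\,Du\cdot Du}{|Du|^{n+1}},\qquad q>1. \tag{V}$$

Here $K[u](x)$ is the Gauss curvature of the level set through $x$, and $K=1$ when $n=1$. If $g$ is superlinear and $C^{1,1}_{loc}$, then $\Gamma g$ minimizes (V) among its compactly supported $C^{1,1}$ perturbations below $g$ (see §2). The competitors need not be convex.

The integrand has degree $n-1$ in the Hessian, involves minors of order $n-1$, and is not smooth. Each of these features is forced, provided that the envelope is required to minimize and to be the only convex minimizer (see §3). The results on growth and smoothness apply to Lagrangians of any order, with no convexity assumption. The result on minors applies to continuous polyconvex Lagrangians of any growth, and excludes those convex in the Hessian when $n\ge3$. On bounded convex domains in the plane, by contrast, the envelope solves a convex minimization problem (see §4).

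The closest earlier work concerns the Monge–Ampère energy $\int(-u)\det D^2u$. Up to a constant factor and boundary terms, this is (V) with $q=n+1$ and the absolute value around $K$ removed. It is monotone on convex functions with fixed boundary values, so the envelope minimizes it among *convex* minorants. Its composition with the envelope was studied by Berman and Boucksom [3] in the complex setting, and by Le [8] in the real one. There convexity enters as a constraint, or through the nonlocal map $\Gamma$.

Signed curvature integrals over level sets appear in Trudinger [10]. Our proof for (V) adapts the counting of critical points of height functions by Chern and Lashof [4]. Applied to the graph of $u$, as in Alexandrov's maximum principle, that count leads to $|\det D^2u|$, which has degree $n$. We know of no earlier lower bounds for Lagrangians of (Ob).

## 2. DERIVATION OF THE PRINCIPLE

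Call $u$ *superlinear* if $u(x)/|x|\to+\infty$ as $|x|\to\infty$. For a superlinear, locally Lipschitz $u$ and a unit vector $\omega$, define the *shadow*

$$u_\omega(s)=\min\{u(x)\mid x\cdot\omega=s\}.$$

For bounded $s$ the minimizers stay in a compact set, so $u_\omega(s)$ is locally Lipschitz in $(\omega,s)$. Write $L_q[u]=|Du|^q|K[u]|$, with the value $0$ where $Du=0$.

The next lemma reduces (V) to one dimension. We prove it after the theorem.

**Lemma 1.** *Let $q>1$ and $T\in\mathbb R$, and let $u\in C^{1,1}_{loc}(\mathbb R^n)$ be superlinear. Then*

$$\int_{\{u<T\}}L_q[u]\,dx\ \ge\ \frac12\int_{S^{n-1}}\int_{\{u_\omega<T\}}|u_\omega'|^q\,ds\,d\omega, \tag{1}$$

*with equality if $u$ is convex.*

The envelope of a superlinear $C^{1,1}_{loc}$ function is superlinear, and it is $C^{1,1}_{loc}$ by [7]. By Lemma 1, its integrand $L_q$ is locally integrable.

**Theorem 1.** *Let $q>1$, let $g\in C^{1,1}_{loc}(\mathbb R^n)$ be superlinear, and let $v=\Gamma g$. If $u\in C^{1,1}_{loc}$, $u\le g$, and $u-v$ has compact support, then*

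$$\int_{\mathbb R^n}\big(L_q[u]-L_q[v]\big)\,dx\ge0 .$$

*Equality implies $\Gamma u=v$. In particular, $v$ is the only convex minimizer.*

*Proof.* 1. The shadow $v_\omega$ is the convex envelope of $g_\omega$. Indeed, it is convex and lies below $g_\omega$. Conversely, if $\phi\le g_\omega$ is convex, then $\phi(x\cdot\omega)$ is a convex minorant of $g$, so $\phi\le v_\omega$. Consequently $v_\omega$ is affine on each component of $\{v_\omega<g_\omega\}$.

2. Take $T$ larger than $\min v$ and than all values of $u$ and $v$ on the support of $u-v$. Then $\{u<T\}=\{v<T\}$. Projecting this set shows that $\{u_\omega<T\}$ and $\{v_\omega<T\}$ are the same bounded open interval $I_\omega$. Outside it, $u_\omega=v_\omega$.

Let $F(t)=|t|^q$. Convexity and integration by parts give

$$\int_{I_\omega}\big(F(u_\omega')-F(v_\omega')\big)\,ds\ \ge\int_{I_\omega}F'(v_\omega')(u_\omega-v_\omega)'\,ds=\int_{I_\omega}(v_\omega-u_\omega)\,d\big(F'(v_\omega')\big).$$

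The last measure is nonnegative. By step 1 it is carried by $\{v_\omega=g_\omega\}$, where $u_\omega\le v_\omega$. So the right side is nonnegative. Integrating in $\omega$ and applying Lemma 1 to $u$ and $v$ proves the inequality.

3. If equality holds, strict convexity of $F$ gives $u_\omega=v_\omega$ for almost every $\omega$. The Legendre transforms satisfy $u^*(t\omega)=(u_\omega)^*(t)$, and likewise for $v$. They are continuous, so $u^*=v^*$ and $\Gamma u=v$. ∎

If $\max\{-\lambda_1[u],0\}$ is added to the integrand, every minimizer is convex, and $v$ becomes the unique minimizer. For $n\ge2$ this does not raise the degree.

*Proof of Lemma 1.* The case $n=1$ is immediate, so let $n\ge2$.

1. On $\{Du\ne0\}$ put $\nu=Du/|Du|$ and

$$\Psi(x)=(\nu(x),\,x\cdot\nu(x))\in S^{n-1}\times\mathbb R .$$

This map is locally Lipschitz, with differential $\xi\mapsto(D\nu\,\xi,\ \nu\cdot\xi+x\cdot D\nu\,\xi)$. A row operation removes the last term. What remains is block triangular for the splitting $\nu^\perp\oplus\mathbb R\nu$, so the Jacobian is $|\det(D\nu|_{\nu^\perp})|=|K[u]|$. By the area formula [6, §3.2], almost every fiber of $\Psi$ is countable, and

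$$\int_{\{u<T\}}L_q[u]\,dx=\int_{S^{n-1}}\int_{\mathbb R}\ \sum_{\Psi(x)=(\omega,s),\ u(x)<T}|Du(x)|^q\,ds\,d\omega. \tag{2}$$

2. Suppose $u_\omega$ is differentiable at $s$, and $x$ minimizes $u$ on $\{x\cdot\omega=s\}$. The nonnegative function $u(y)-u_\omega(y\cdot\omega)$ vanishes at $x$, so $Du(x)=u_\omega'(s)\omega$. If $u_\omega'(s)>0$, then $\Psi(x)=(\omega,s)$. Hence the sum in (2) is at least $(u_\omega'(s))_+^q$ when $u_\omega(s)<T$. Since $u_{-\omega}(s)=u_\omega(-s)$, this gives (1).

3. Let $u$ be convex. Every point of the fiber over $(\omega,s)$ is then a minimizer on the hyperplane. By step 2, for almost every $(\omega,s)$ a nonempty fiber is the whole convex set of minimizers, and $u_\omega'(s)>0$. A nonempty countable convex set is a point, so equality holds. ∎

## 3. LOWER BOUNDS FOR THE LAGRANGIAN

A *Lagrangian of order $k$* is a locally bounded Borel function $L[u]=L(x,u,Du,\dots,D^ku)$. We take $k\ge2$, since $L$ may ignore some arguments, and we abbreviate $z=(x,u,Du)$. For smooth functions which agree outside a compact set, write

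$$J(u)-J(v)=\int\big(L[u]-L[v]\big)\,dx.$$

The following definition asks for a variational principle only when everything is smooth.

**Definition 1.** The Lagrangian $L$ *selects the envelope* if the following holds. Whenever $g$, $\Gamma g$ and $u$ are smooth and superlinear, agree outside a compact set, and satisfy $u\le g$, we have $J(u)\ge J(\Gamma g)$. The inequality is strict if $u$ is convex and $u\ne\Gamma g$.

Some strictness is needed to exclude $L=0$. Within this class of functions, the definition gives

$$J(\Gamma g)\le J(g), \tag{S1}$$

$$J(u)>J(v)\quad\text{if $u\le v$ are convex and distinct.} \tag{S2}$$

For affine $\ell$ and $\delta>0$, the map

$$u\mapsto \ell+\delta^2u((\cdot-y)/\delta) \tag{3}$$

preserves order and commutes with $\Gamma$. Pulling back $L$ by it therefore preserves the property in Definition 1.

**Theorem 2.** *Suppose $L$, of order $k$, selects the envelope. For every nonempty open set $O\subset\mathbb R^n\times\mathbb R\times\mathbb R^n$ there is $c>0$ such that, for all large $R$,*

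$$\sup\big\{|L|\ :\ z\in O,\ \ |D^iu|\le R^{i-1}\text{ for }2\le i\le k\big\}\ \ge\ cR^{n-1}.$$

Thus a second order Lagrangian cannot be $o(|D^2u|^{n-1})$ locally uniformly in $z$, and a first order one can select the envelope only when $n=1$.

Next let $\mathcal M_d(M)=(M,\wedge^2M,\dots,\wedge^dM)$ list the minors of $M$ of order at most $d$, where $1\le d\le n$. Convex functions of the minors are the polyconvex functions of Ball [2].

**Theorem 3.** *Let $L=G(z,\mathcal M_d(D^2u))$, with $G$ continuous and convex in its second argument. If $L$ selects the envelope, then $d\ge n-1$. In particular, for $n\ge3$ no continuous second order Lagrangian convex in the Hessian selects the envelope.*

**Theorem 4.** *For $n\ge2$, no $C^\infty$ Lagrangian of any order selects the envelope.*

By Theorem 1, the Lagrangian $L_{n+1}=|\operatorname{cof}(D^2u)Du\cdot Du|$ selects the envelope. So the value $n-1$ in Theorems 2 and 3 is attained for every $n\ge2$.

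### 3.1. Lowering the tip of a cone

Lowering an obstacle near one point moves its envelope on a whole cone. By (S1), the resulting change of energy must be paid for near that point. Repeating the move many times gives a quantitative bound.

**Lemma 2.** *Suppose $L$ selects the envelope. There is $c>0$ such that, for every integer $N\ge1$ and every $0<r\le1/4$, there are smooth functions $w,g$, with $w$ convex, satisfying*

$$\int_{B_{3r}}\big(L[g]-L[w]\big)\,dx\ge \frac cN. \tag{4}$$

*Moreover, on $B_{3r}$,*

$$|w|\le2,\qquad |D^iw|\le C_ir^{1-i}\ \ (i\ge1),\qquad |D^i(g-w)|\le \frac{C_i}{Nr^{i}}\ \ (i\ge0), \tag{5}$$

*where $C_i$ depends only on $i$ and $n$.*

*Proof.* 1. Fix smooth nondecreasing functions $\theta,\beta$ on $\mathbb R$, with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, $\beta=0$ on $(-\infty,2]$, and $\beta(\rho)\to\infty$ as $\rho\to\infty$. Write $\rho=|x|$. The *function with slope $\sigma$* means $x\mapsto\int_2^{\rho}\sigma$. It is smooth and convex if $\sigma$ is smooth, nondecreasing and zero near $0$.

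For $0\le j\le N$, let $w_j$ have slope

$$\sigma_j(\rho)=\beta(\rho)+\frac jN\,\theta\Big(\frac\rho r-1\Big)+\frac1N\sum_{i=j}^{N-1}\theta\big(N(\rho-1)-i\big).$$

These functions are superlinear and agree for $\rho\ge2$. Put $\rho_j=1+j/N$. We have $0\le\sigma_{j+1}-\sigma_j\le1/N$, and this difference vanishes for $\rho\ge\rho_{j+1}$. Hence

$$0\le w_j-w_{j+1}\le 2/N,\qquad w_j=w_{j+1}\ \text{ for }\rho\ge\rho_{j+1}. \tag{6}$$

Also, $\sigma_{j+1}$ is constant on $[2r,\rho_{j+1}]$.

2. Let $\overline w$ and $\underline w$ have slopes $\beta+\theta(4\rho-3)$ and $\beta+\theta(4\rho-2)$. They are distinct and do not depend on $N$ or $r$. Comparing slopes gives $w_0\ge\overline w\ge\underline w\ge w_N$. By (S2),

$$J(w_N)-J(w_0)\ \ge\ c:=J(\underline w)-J(\overline w)>0 .$$

Choose $j$ with $J(w_{j+1})-J(w_j)\ge c/N$.

3. Set $w=w_j$ and

$$g=w_{j+1}+\theta\Big(\frac\rho r-2\Big)(w_j-w_{j+1}).$$

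Then $g\ge w_{j+1}$, with equality for $\rho\le2r$ and for $\rho\ge\rho_{j+1}$. On the radial segments joining these two regions, $w_{j+1}$ is affine. Therefore $\Gamma g=w_{j+1}$, and (S1) gives $J(g)-J(w)\ge c/N$. Since $g=w$ outside $B_{3r}$, this is (4).

On $B_{3r}$ the slopes of $w_j$ and $w_{j+1}-w_j$ are $j\theta(\rho/r-1)/N$ and $\theta(\rho/r-1)/N$. Together with (6), this gives (5). ∎

### 3.2. Growth and minors

*Proof of Theorem 2.* Take $r=1/N$ in Lemma 2. By (5), the functions $w,g$ and their gradients are bounded on $B_{3r}$ by a constant depending only on $n$. So we can fix a map (3), independent of $N$, which carries all the corresponding values of $z$ into $O$. Apply the lemma to the pullback of $L$ by this map.

For $2\le i\le k$, the $i$th derivatives of the transformed functions are bounded by $(CN)^{i-1}$. If $S(R)$ denotes the supremum in the theorem, (4) gives

$$c/N\le 2\,|B_{3/N}|\,S(CN).$$

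Choosing $N=\lfloor R/C\rfloor$ completes the proof. ∎

*Proof of Theorem 3.* 1. Replace $G(x,s,p,X)$ by the average of

$$G(x+y,\ s+a+b\cdot x,\ p+b,\ X)$$

against a smooth, compactly supported probability density in $(y,a,b)$. By (3), the new Lagrangian still selects the envelope. Thus we may assume that $G$ is smooth in $z$. Write $L(z,M)=G(z,\mathcal M_d(M))$.

2. Fix $z$, with base point $x_0$, and a matrix $M>0$. Let $v$ be the quadratic with these data at $x_0$. Let $\phi\in C_c^\infty(B_1)$ satisfy $\phi\ge0$ and $M+D^2\phi\ge0$. Apply (S2) to $v\le v+\delta^2\phi((\cdot-x_0)/\delta)$, divide by $\delta^n$, and let $\delta\to0$. This gives

$$\int\big(L(z,M+D^2\phi)-L(z,M)\big)\,dx\le0 .$$

Let $A$ be an affine function supporting $G(z,\cdot)$ at $\mathcal M_d(M)$. Minors are null Lagrangians, that is, $\int(\mathcal M_d(M+D^2\phi)-\mathcal M_d(M))\,dx=0$. So the continuous nonnegative function

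$$L(z,M+D^2\phi)-A(\mathcal M_d(M+D^2\phi))$$

has nonpositive integral, and must vanish.

Every sufficiently small symmetric matrix occurs as $D^2\phi(0)$: take $\phi=\epsilon\chi(x)(1+x\cdot Hx/2)$, with $|H|\le1$ and a cutoff $\chi$ equal to $1$ near $0$. Hence $L(z,\cdot)=A\circ\mathcal M_d$ near $M$.

By connectedness and continuity, $L(z,\cdot)$ agrees on $\{M\ge0\}$ with a single polynomial $\Pi(z,\cdot)$ of degree at most $d$. Its coefficients are linear combinations of the values of $L(z,\cdot)$ at finitely many fixed matrices. They are therefore smooth in $z$.

3. Take $A$ as above with $M=I$, so that $\Pi(z,\cdot)=A\circ\mathcal M_d$. The function $P=G(z,\cdot)-A$ is convex and nonnegative. It is bounded on bounded sets, locally uniformly in $z$. It vanishes on the closed convex hull $\mathcal K$ of $\{\mathcal M_d(M)\mid M\ge0\}$, which contains $0$.

We claim that $2\mathcal M_d(M)\in\mathcal K$ for $M\ge0$. Choose an orthonormal eigenbasis of $M$. For a set $S$ of between $1$ and $d$ basis vectors, let $E_S$ be the orthogonal projection onto their span. The limit

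$$X_S=\lim_{t\to\infty}t^{-|S|}\mathcal M_d(tE_S)$$

lies in the recession cone of $\mathcal K$. Now $\mathcal M_d(M)$ is a combination of the $X_S$ whose coefficients are products of eigenvalues, hence nonnegative. This proves the claim.

Convexity now gives $P(\mathcal M_d(M)+Y)\le P(2Y)/2$. So for bounded $z$,

$$L(z,M')\le\Pi(z,M')+C \tag{7}$$

whenever $\mathcal M_d(M')$ is within a fixed distance of $\mathcal M_d(M)$ for some $M\ge0$.

4. Apply Lemma 2 with $N$ large and $r^{d+1}=1/N$. On $B_{3r}$ we have

$$|D^2w|\le C/r,\qquad |D^2g-D^2w|\le Cr^{d-1},\qquad |g-w|+|Dg-Dw|\le Cr^d .$$

Thus $\mathcal M_d(D^2g)-\mathcal M_d(D^2w)$ is bounded. So is $\Pi[g]-\Pi[w]$, because $\Pi$ has degree at most $d$ and locally Lipschitz coefficients. Since $L[w]=\Pi[w]$, (7) gives $L[g]-L[w]\le C$. Then (4) yields

$$c\le CNr^n=Cr^{n-1-d}.$$

Letting $N\to\infty$ shows that $d\ge n-1$. ∎

### 3.3. Smooth Lagrangians

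We show that a smooth Lagrangian would have a Monge–Ampère operator as its first variation on convex functions, and that affine pieces would then fail to minimize. The use of self-adjointness in step 1 is classical in the inverse problem of the calculus of variations; see [1].

*Proof of Theorem 4.* Suppose $L$ is smooth and selects the envelope. Let $m$ be the negative of its Euler–Lagrange operator, so that

$$\frac d{dt}J(u+t\eta)=-\int \eta\;m[u+t\eta]\,dx,\qquad \eta\in C_c^\infty. \tag{8}$$

It is a smooth function of the jet of $u$ of order $2k$.

1. Every jet with $D^2u>0$ belongs to a smooth, uniformly convex function, obtained by cutting off the terms of degree above two. By (S2) and (8), $m\ge0$ on the set $U$ of these jets.

Suppose that on $U$ the function $m$ involves derivatives of order at most $d$, where $d\ge2$. Let $m_\alpha$ denote its derivative with respect to $\partial^\alpha u$, and set $p_i(x,\xi)=\sum_{|\alpha|=i}m_\alpha\xi^\alpha$. The linearization $\sum m_\alpha\partial^\alpha$ is formally self-adjoint, since the second variation of $J$ is symmetric.

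(i) If $d$ is odd, self-adjointness gives $p_d=0$.

(ii) If $d$ is even, it gives $2p_{d-1}=\sum_j\partial_{x_j}\partial_{\xi_j}p_d$, with total derivatives in $x$. Add $(\xi\cdot(x-x_0))^{d+1}/(d+1)!$ to $u$. At $(x_0,\xi)$ the left side is unchanged, while the right side changes by

$$d\sum_{|\alpha|=|\beta|=d}m_{\alpha\beta}\,\xi^\alpha\xi^\beta .$$

This sum must vanish. So $m$ is affine in $D^du$ along each direction $\xi^{\otimes d}$. If $d>2$, the whole line lies in $U$, where $m\ge0$. Its slope $p_d$ is then zero.

Descending in $d$, we find that $m=m(z,D^2u)$ on $U$, and that $m$ is affine there along each direction $\xi\otimes\xi$. By continuity this remains true for $D^2u\ge0$.

2. Let $Q$ be a convex polynomial of degree at most two with singular Hessian, and let $B$ be an open ball. Adding a smooth, convex, superlinear function which vanishes on $B$ gives a function $v$ equal to $Q$ on $B$.

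Given $\eta\in C_c^\infty(B)$, choose $\zeta\in C_c^\infty(B)$ with $\zeta\ge|\eta|$. Then $\Gamma(v+\zeta)=v$, because $v$ is affine on the chords of $B$ in a null direction of $D^2Q$. Definition 1 gives

$$J(v+t\eta)\ge J(v),\qquad |t|\le1. \tag{9}$$

Hence $m(z,M)=0$ whenever $M\ge0$ is singular.

On nonnegative matrices which are diagonal in a given orthonormal basis, $m$ is affine in each eigenvalue and vanishes when any one of them does. It follows that

$$m=\gamma(z)\det D^2u\quad\text{for }D^2u\ge0,\qquad \gamma(z)=m(z,I)\ge0 .$$

The function $\gamma$ is not identically zero. Otherwise, integrating (8) between two convex functions would contradict (S2).

3. Choose $x_0$ and an affine $\ell$ with $\gamma(x_0,\ell(x_0),D\ell)>0$. Use step 2 with $Q=\ell$ and $B$ centered at $x_0$. The smooth function $m-\gamma\det D^2u$ vanishes on $U$, so it vanishes to infinite order where $D^2u=0$. By (8) and (9), as $t\downarrow0$,

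$$0\le-\frac{t^{n+1}}{n+1}\int\gamma(x,\ell,D\ell)\,\eta\det D^2\eta\,dx+O(t^{n+2}).$$

Letting $t\to0$, and then concentrating $\eta$ at $x_0$ by dilation, gives

$$E(\eta):=\int\eta\det D^2\eta\,dx\le0\qquad\text{for all }\eta\in C_c^\infty(\mathbb R^n). \tag{10}$$

4. Inequality (10) is false for $n\ge2$. Choose $\eta_0\in C_c^\infty$ with $D^2\eta_0=\operatorname{diag}(0,-1,1,\dots,1)$ on $B_1$. Let $\psi=\lambda^{-1}\chi(x)\sin\lambda x_1$, where $0\ne\chi\in C_c^\infty(B_1)$. As $\lambda\to\infty$, uniformly for bounded $t$,

$$\det D^2(\eta_0+t\psi)=t\lambda\chi\sin\lambda x_1+O(1)\quad\text{on }B_1.$$

The cofactor matrix of a Hessian is divergence free, so

$$\frac d{dt}E(\eta_0+t\psi)=(n+1)\int\psi\det D^2(\eta_0+t\psi)\,dx\ \longrightarrow\ \frac{(n+1)t}2\int\chi^2dx .$$

Therefore $E(\eta_0+t\psi)\to E(\eta_0)+\frac{n+1}4t^2\int\chi^2dx$, which is positive for large $t$. ∎

## 4. A CONVEX PRINCIPLE IN THE PLANE

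When $n=2$, the integrand of (V) is convex in the Hessian. On a bounded domain we can make the whole functional convex, and allow rough obstacles. The comparisons used for Theorem 3 can be confined to any small ball, so no continuous convex second order integrand can do this when $n\ge3$.

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, with diameter $D$. In this section $\Gamma$ denotes the largest convex minorant on $\Omega$. For bounded continuous $u$, let $\Lambda(u)\in[0,\infty]$ be the infimum of $f(\Omega)$ over nonnegative measures $f$ with $D^2u+fI\ge0$ in distributions. For smooth $u$, this is $\int_\Omega\max\{-\lambda_1[u],0\}\,dx$.

**Theorem 5.** *Let $g$ be bounded and continuous on $\Omega$, and let $\kappa>D^2/6$. Then $\Gamma g$ is the unique minimizer of*

$$\kappa\Lambda(u)-\int_\Omega u\,dx$$

*among bounded continuous $u\le g$. No constant smaller than $1/6$ works for all $\Omega$ and $g$.*

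*Proof.* 1. Let $u$ and $f\ge0$ be smooth, with $D^2u+fI\ge0$ on a triangle $\Delta\subset\Omega$. Denote its vertices by $y_i$ and its barycentric coordinates by $b_i$. Averaging the Taylor expansions of $u(y_i)$ about $x$, as in [5], gives

$$u(x)-\sum_i b_i(x)u(y_i)\le\sum_i b_i(x)|x-y_i|^2\int_0^1 s\,f\big(y_i+s(x-y_i)\big)\,ds.$$

Integrate over $\Delta$ and substitute $y=y_i+s(x-y_i)$. With $\sigma=1-b_i(y)$, we have $|y-y_i|\le\sigma D$. So the $i$th term gives $f(y)$ the weight

$$|y-y_i|^2\int_\sigma^1\Big(1-\frac\sigma s\Big)\frac{ds}{s^3}\ \le\ \frac{D^2}6\,b_i(y)^2\big(3-2b_i(y)\big).$$

Since $\sum b_i^2(3-2b_i)=1-6b_1b_2b_3\le1$, the integral of $u$ minus its affine interpolant is at most $\frac{D^2}6\int_\Delta f$.

2. Let $X\subset\Omega$ be finite and not collinear. Let $h_X$ be the largest convex function on $\operatorname{conv}X$ which lies below $u$ on $X$. It is the piecewise affine interpolant of $u$ on a triangulation with vertices in $X$. Summing step 1, and using mollification for general $u$, gives

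$$\int_{\operatorname{conv}X}(u-h_X)\,dx\le \frac{D^2}6\Lambda(u).$$

Let $X$ increase to a dense subset of $\Omega$. The functions $h_X$ decrease to a convex function which lies above $\Gamma u$ and, by density, below $u$. So the limit is $\Gamma u$, and bounded convergence gives

$$\int_\Omega(u-\Gamma u)\,dx\le\frac{D^2}6\Lambda(u). \tag{11}$$

3. For $u\le g$, it follows that

$$\kappa\Lambda(u)-\int u\ \ge\ \Big(\kappa-\frac{D^2}6\Big)\Lambda(u)-\int\Gamma u\ \ge\ -\int\Gamma g .$$

The last quantity is the energy of $\Gamma g$. Equality forces $\Lambda(u)=0$ and $\Gamma u=\Gamma g$, so $u=\Gamma g$ by (11).

4. For sharpness, take $\Omega=\{0<x_1<1,\ |x_2|<\alpha x_1\}$ and $g=\min\{x_1/\delta,1\}$. Then $\Gamma g=x_1$ and $\Lambda(g)=2\alpha$, while $\int(g-\Gamma g)\to\alpha/3$ as $\delta\to0$. If $\kappa<1/6$, the obstacle itself has less energy than its envelope for small $\delta$. Since $D\to1$ as $\alpha\to0$, the constant cannot be lowered. ∎
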